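# Optimal Residual Bootstrap Exploration under a Single Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yu, Hao and Cheng (2020) introduced residual bootstrap exploration (`ReBoot`) and bounded its regret logarithmically on Gaussian bandits. We give a modification, `ReBoot+`, that needs only a bound $\sigma^p$ on one central moment of order $p\in(1,2]$, so the variance may be infinite. Without knowing the horizon, it has a gap-dependent logarithmic bound of optimal order and the minimax rate $\sigma K^{1-1/p}T^{1/p}$. At the same time it attains the exact Burnetas–Katehakis constant on every instance. Up to a continuity condition, the same holds for every weakly closed subclass of rewards. We also determine the exact regret constant and the exact inflation threshold of the original algorithm.

## 1 Introduction

A bandit agent learns about an action only by taking it, so it must decide how much uncertainty justifies a trial. Bootstrap methods answer by perturbing the observed data. `ReBoot` (Wang et al., 2020) multiplies the residuals of each arm by random weights, after appending pseudo residuals that inflate the variance. It was designed for unbounded rewards, but its guarantee covers only Gaussian rewards and gives only the order of the regret.

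Bandit policies are now judged by three criteria: a finite-time gap-dependent bound, the minimax rate, and the exact asymptotic constant. Lattimore (2018) met all three for Gaussian rewards with a known horizon. This suggests a question.

> *Can residual bootstrap exploration meet all three criteria when a single moment of the noise is all that is known to be bounded?*

**Contributions.**

- We answer yes, for every $p\in(1,2]$, with an anytime policy (Theorem 1 and Corollary 1). To our knowledge, no earlier policy of any kind was proved both minimax and asymptotically optimal on a moment class, even for $p=2$.
- The theorem also applies to every closed subclass, with that subclass's own asymptotic constant. On Gaussian rewards it gives the Lai–Robbins constant at the storage and time cost of `ReBoot` (Corollary 2).
- We show that retuning `ReBoot` cannot achieve this. Its best Gaussian constant is exactly four times the optimum, and logistic noise makes its regret nearly linear (Proposition 1).

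**Related Works.** Among resampling methods, `Giro` (Kveton et al., 2019) treats bounded rewards, and Wan et al. (2023) obtain logarithmic regret for sub-Gaussian rewards. Subsampling is asymptotically optimal in exponential families (Chan, 2020; Baudry et al., 2020).

Minimax and asymptotic optimality have been combined for exponential families (Ménard and Garivier, 2017; Jin et al., 2023), Gaussian rewards (Lattimore, 2018; Jin et al., 2021) and bounded rewards (Garivier et al., 2022). These results rely on exponential moments.

For heavy tails, the criteria have been treated separately. Bubeck et al. (2013) give gap-dependent bounds, with an extra logarithm in the worst case. Under a raw moment bound, Wei and Srivastava (2021) attain the minimax rate, and Agrawal et al. (2021) attain the asymptotic constant. Baudry et al. (2023) study the asymptotics of randomized policies under raw and centered moment conditions. Ramdas (2026) characterizes the classes on which the asymptotic constant is attainable. Attaining that constant alone is therefore not new. Our contribution is to attain it together with both finite-time bounds.

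We borrow several devices:

- perturbing an arm only occasionally, from Jin et al. (2023);
- letting the exploration of an arm depend on the other arms' counts, from Lattimore (2018);
- clipping a random index at a confidence bound, from Jin et al. (2021);
- Student-type perturbations, as in Honda and Takemura (2014);
- the waiting-time argument of Agrawal and Goyal (2013);
- the multinomial likelihood ratio test of Hoeffding (1965).

**Notations.** Throughout, $p\in(1,2]$ and $q=p/(p-1)\ge2$. The symbol $C$ denotes constants that depend only on $p$. We write $\|\cdot\|_p$ for the norm of a vector and $\|\cdot\|_{L^r}$ for that of a random variable. The mean of a law $Q$ is $m(Q)$, and $x_+=\max(x,0)$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

## 2 Residual Bootstrap Exploration beyond Gaussian Rewards (`ReBoot+`)

Section 2.1 identifies the limits of `ReBoot`. Sections 2.2 and 2.3 define the new policy, and Section 2.4 gives its cost.

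**Problem setup.** There are $K\ge2$ independent arms. Arm $k$ yields i.i.d. rewards $Y_{k,1},Y_{k,2},\dots$ with law $P_k$ and mean $\mu_k$. The average of the first $s$ is $\bar Y_{k,s}$. Arm 1 is optimal, and $\Delta_k=\mu_1-\mu_k$. The arm pulled in round $t$ is $I_t$, and $T_{k,t}$ counts the pulls of arm $k$ through round $t$. The regret is $R(T)=\sum_k\Delta_kE\,T_{k,T}$.

The laws belong to a known class $\mathcal D$ contained in
$$\mathcal M_p=\Big\{P:\int|y-m(P)|^p\,dP(y)\le\sigma^p\Big\},\qquad\sigma>0 .$$
The means are unrestricted. For a suboptimal arm, let
$$\mathcal K_k=\inf\{\mathrm{KL}(P_k,Q):Q\in\mathcal D,\ m(Q)\ge\mu_1\},$$
and define $\mathcal K_k^+$ in the same way with $m(Q)>\mu_1$. Suppose a policy has $R(T)=o(T^\alpha)$ for all $\alpha>0$ on all of $\mathcal D^K$. Burnetas and Katehakis (1996), extending Lai and Robbins (1985), show that
$$\liminf_{T\to\infty}E\,T_{k,T}/\log T\ge1/\mathcal K_k^+ .\tag{1}$$

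### 2.1 The limits of Gaussian `ReBoot`

`ReBoot` pulls each arm once and then follows the largest index. With Gaussian weights, an arm with $s$ rewards has a fresh index with law $N(\bar Y_{k,s},v_{k,s})$, where
$$v_{k,s}=\frac{\mathrm{RSS}_{k,s}+2(s+2)\sigma_a^2}{(s+2)^2}.$$
Here $\mathrm{RSS}_{k,s}$ is the residual sum of squares and $\sigma_a>0$ is the tuning parameter.

**Proposition 1.** *Run `ReBoot` with Gaussian weights.*

*(a) If $P_k=N(\mu_k,\sigma^2)$ and $\sigma_a^2\ge\frac32\sigma^2$, then*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{k:\Delta_k>0}\frac{2(\sigma^2+2\sigma_a^2)}{\Delta_k}.$$

*(b) For two such arms with $\Delta_2>0$ and $\sigma_a^2<\frac32\sigma^2$, we have $R(T)\ge T^{1-2\sigma_a^2/(3\sigma^2)-o(1)}$.*

*(c) For two logistic or Laplace arms with $\Delta_2>0$, we have $R(T)\ge T^{1-o(1)}$ for every $\sigma_a$.*

The proof is in Appendix D. The best safe tuning costs $8\sigma^2\log T/\Delta_k$ per arm, whereas (1) requires $2\sigma^2\log T/\Delta_k$.

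### 2.2 Algorithm `ReBoot+`

Set $a=500^{-q}$ and pull each arm once. In round $t>K$, compute an index for each arm $k$ as follows, where $s=T_{k,t-1}$. All random draws are fresh and independent.

1. **Residuals.** Let $e_i=Y_{k,i}-\bar Y_{k,s}$ for $1\le i\le s$. Append the pseudo residual $e_0=\sigma s^{1/p}$, and put $b_{k,s}=\|e\|_p/s$.
2. **Weights.** Draw standard normal $g_0,\dots,g_s$ and $\Lambda\sim\mathrm{Gamma}(as,1)$. Put
$$w_i=g_i\sqrt{\frac{s}{2\Lambda}},\qquad X_{k,t}=\Big(\frac{|\sum_iw_ie_i|}{\|e\|_2}\Big)^{2/q}.$$
3. **Thinning.** Group the arms by the value of $\lfloor\log_2T_{j,t-1}\rfloor$. Let $G_{k,t}$ be the size of the group of arm $k$. Draw $B_{k,t}\sim\mathrm{Bernoulli}(1/G_{k,t})$.
4. **Index.** With a cap $U_{k,s,t}$ from Section 2.3, put
$$\theta_{k,t}=\min\big\{\bar Y_{k,s}+b_{k,s}(6+B_{k,t}X_{k,t}),\ U_{k,s,t}\big\}.$$

Pull an arm with the largest index.

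**How `ReBoot+` explores.** For $p=2$, the perturbation $b_{k,s}X_{k,t}$ is exactly the residual bootstrap term $|\sum_iw_ie_i|/s$. A few extreme negative rewards lower the average, but they enlarge the residuals enough to compensate. If most rewards are unusually low, the residuals do not reveal it, and the heavy tails of the weights provide the escape. Thinning perturbs, on average, one arm per group in each round.

### 2.3 Using the reward class to cap the index

A cap $U_{k,s,t}$ is a function of $t$ and $Y_{k,1},\dots,Y_{k,s}$. Let $f(t)=\log(t\log^2t)$. The cap is *valid for $\mathcal D$* if, for all $P_k\in\mathcal D$ and $t\ge3$,
$$P(U_{k,s,t}<\mu_k\text{ for some }s\ge1)\le e^{-f(t)}.$$
The cap $U=+\infty$ is always valid. Lemma 9 verifies two others.

The *Gaussian cap*, valid for $\sigma$-sub-Gaussian rewards, is
$$U_{k,s,t}=\bar Y_{k,s}+\sigma\sqrt{2[f(t)+2\log(s+1)]/s}.\tag{2}$$

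For a general class, let $r_s$ round a number to the nearest point of $\{js^{-1/4}:j\in\mathbb Z,\ |j|\le\sqrt s\}$. Write $r_sQ$ for the image of a law $Q$, and $\hat P_{k,s}$ for the empirical law of arm $k$. The *histogram cap* is
$$U_{k,s,t}=\sup\big\{m(Q):Q\in\mathcal D,\ s\,\mathrm{KL}(r_s\hat P_{k,s},r_sQ)\le f(t)+5\sqrt s\log(s+1)\big\},\tag{3}$$
with $\sup\emptyset=-\infty$.

### 2.4 Efficient implementation

The multiplier $X_{k,t}$ has the law of $(sZ^2/(2\Lambda))^{1/q}$ with $Z$ standard normal, so two scalar draws suffice. For $p=2$ we have $b_{k,s}=\sqrt{\mathrm{RSS}_{k,s}+s\sigma^2}/s$. With no cap or with (2), the policy then uses $O(K)$ storage and $O(KT)$ time, as `ReBoot` does.

For $p<2$, the width is computed from the stored rewards. We make no claim about the cost of evaluating (3) for a general class.

## 3 Regret Analysis

### 3.1 Simultaneous optimality of `ReBoot+`

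Write $\ell_k=\log\big(1+(\Delta_k/\sigma)^q\big)$.

**Theorem 1.** *Let $P_1,\dots,P_K\in\mathcal D\subseteq\mathcal M_p$, and run `ReBoot+` with any cap valid for $\mathcal D$. Let $T\ge K$.*

*(i) If the optimal arm is unique, then*
$$R(T)\le C\sum_{k=2}^K\Delta_k\Big[1+\frac{\log(2+T\ell_k)}{\ell_k}\Big].$$

*(ii) On every instance,*
$$R(T)\le C\sigma K^{1-1/p}T^{1/p}+C\sum_{k=2}^K\Delta_k .$$

*(iii) If $\mathcal D$ is weakly closed and the cap is (3), then every suboptimal arm satisfies*
$$\limsup_{T\to\infty}E\,T_{k,T}/\log T\le1/\mathcal K_k<\infty .$$

*Proof.* See Appendix A, which also proves the two corollaries. Section 3.3 outlines the argument. ∎

**Corollary 1.** *Let $\mathcal D=\mathcal M_p$ and use the cap (3). Then (i) and (ii) hold, and on every instance*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_k^+}.$$
*The same is true for any weakly closed convex subclass that contains a law with mean above $\mu_1$.*

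**Corollary 2.** *Let $P_k=N(\mu_k,\sigma^2)$, take $p=2$, and use the cap (2). Then*
$$R(T)\le C\min\Big\{\sum_{k=2}^K\Big(\Delta_k+\frac{\sigma^2}{\Delta_k}\Big)\log T,\ \ \sigma\sqrt{KT}+\sum_{k=2}^K\Delta_k\Big\}$$
*and $R(T)/\log T\to\sum_{k:\Delta_k>0}2\sigma^2/\Delta_k$.*

**Remark 1 (sharpness).** For (i), let the arms be point masses and put $y=2^{1-q}(\sigma/\Delta_k)^q$. Consider the law with mass $y/(1+y)$ at $\mu_k$ and the remaining mass at $\mu_k+(1+y)\Delta_k$. Its mean is $\mu_1$, and its central moment is at most $2\Delta_k^py^{p-1}=\sigma^p$. Hence $\mathcal K_k^+=\mathcal K_k\le2^{q-1}\ell_k$ in $\mathcal M_p$. By (1), the coefficient of $\log T$ has the right order for every gap vector.

The rate in (ii) matches the lower bound of order $\sigma K^{1-1/p}T^{1/p}$ of Bubeck et al. (2013).

In (iii), $\mathcal K_k$ is nondecreasing in $\mu_1$, with right limit $\mathcal K_k^+$. For any closed class and any $P_k$, the bound therefore matches (1) outside countably many values of $\mu_1$.

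**Comparison with `ReBoot`.** Theorem 1 of Wang et al. (2020) assumes $N(\mu_k,1)$ rewards and $\sigma_a>1.5$. Its coefficient of $\log T/\Delta_k$ exceeds $1400$, and its bound is finite only when the optimal arm is unique. Part (i) gives a bound of at least as good an order under a variance bound alone, even with no cap. Corollary 2 reduces the asymptotic coefficient to the optimal value $2$ and adds the minimax rate.

**Technical novelty.** Neither the average nor the residual norm concentrates exponentially under our assumption. For the optimal arm we control the two jointly, by self-normalization. For the other arms we control them only at the counts that the policy actually reaches. Finally, we charge the delay caused by thinning to the arms in the optimal arm's group. This gives one inequality (Lemma 3) from which both finite-time bounds follow.

### 3.2 Discussion on the inputs and constants

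Some knowledge of the noise is necessary. If $\sigma$ is unrestricted, mixing a small distant atom into $P_k$ gives $\mathcal K_k^+=0$, and (1) rules out logarithmic regret. Genalti and Metelli (2026) describe what remains possible in that setting.

We chose $a$ to keep the proofs short. The resulting constants in (i) and (ii) are large, and we claim no practical advantage at short horizons. They do not affect (iii).

### 3.3 Proof Scheme

Let $\theta_t^*$ be the winning index. The regret of a round is the sum of a shortfall $\mu_1-\theta_t^*$ and an excess $\theta_t^*-\mu_{I_t}$.

**Bounding the shortfall.** After $s$ pulls, the unperturbed index of arm 1 is below $\mu_1$ by at most order $\sigma s^{-1/q}$, in a high moment (Lemma 1). The wait for a successful perturbation is of the order of the group size (Lemma 2). Arm $j$ can belong to that group only while $s<2T_{j,T}$, which limits the delay charged to it (Lemma 3).

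**Bounding the excess.** A maximal inequality shows that, in expectation, at most a quarter of an arm's pulls occur with an unusually large error or width. This gives (i) (Lemmas 4 and 5). Thinning and Hölder's inequality give (ii) (Lemma 6). For (iii), the cap falls below $\mu_1$ after about $\log T/\mathcal K_k$ pulls (Lemma 10).

## 4 Conclusion

One moment bound suffices for a residual bootstrap policy to be optimal in the gap-dependent, minimax and asymptotic senses at once. Smaller finite-time constants, and a version of (i) for several optimal arms, remain open.

## A Proof of Theorem 1

**Step 0: Notation and preparation.** Call a round $t>K$ *regular* if $U_{1,s,t}\ge\mu_1$ for all $s$. The expected number of irregular rounds is at most $\sum_{t\ge3}1/(t\log^2t)<2$. Together with the first $K$ rounds, they cost at most $3\sum_k\Delta_k$.

Call a regular round *short* if $\theta_t^*<\mu_1$. Define
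$$D_s=(\mu_1-\bar Y_{1,s}-6b_{1,s})_+,\qquad H_s=\sum_{t\text{ short}:\ T_{1,t-1}=s}\frac1{G_{1,t}},\qquad z_{k,s}=|\bar Y_{k,s}-\mu_k|+6b_{k,s}.$$
The definition of the index gives
$$\mu_1-\theta_t^*\le D_s\quad\text{if $t$ is short and }T_{1,t-1}=s,\tag{4}$$
$$\theta_{k,t}-\mu_k\le z_{k,s}(1+B_{k,t}X_{k,t})\quad\text{if }T_{k,t-1}=s.\tag{5}$$

**Step 1: The gap-dependent bound.** Let $O_k$ count the rounds $K<t\le T$ with $I_t=k$ and $\theta_t^*>\mu_k+\Delta_k/2$. Put $\eta_1=\min_{k\ge2}\Delta_k/4$, and $\eta_j=\Delta_j/64$ for $j\ge2$.

Consider a regular round with $I_t=k\ge2$ that is not counted by $O_k$. It is short and satisfies $\Delta_k\le4(\mu_1-\theta_t^*-\eta_1)$. By Lemma 3, such rounds cost at most
$$\frac{R(T)}4+C\sum_{k\ge2}(\sigma+\sigma^q\Delta_k^{1-q})\le\frac{R(T)}4+C\sum_{k\ge2}\Delta_k\Big(1+\frac1{\ell_k}\Big).$$
Here we used $\sigma\le\Delta_k+\sigma^q\Delta_k^{1-q}$ and $\ell_k\le(\Delta_k/\sigma)^q$. By Lemma 5,
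$$\sum_{k\ge2}\Delta_kE\,O_k\le\frac{R(T)}4+C\sum_{k\ge2}\Delta_k\frac{\log(2+T\ell_k)}{\ell_k}.$$
Add these bounds to the cost in Step 0 and move $R(T)/2$ to the left. This proves (i).

**Step 2: The minimax bound.** Pulls made when the pulled arm has fewer than $3/a$ rewards cost at most $C\sum_k\Delta_k$. In every other regular round, write
$$\Delta_{I_t}=(\mu_1-\theta_t^*)+(\theta_t^*-\mu_{I_t}).$$
Apply Lemma 3 with every $\eta_j$ equal to $\eta=\sigma(K/T)^{1/q}$. The first terms have expected sum at most
$$5\eta T+CK(\sigma+\sigma^q\eta^{1-q})\le C\sigma K^{1/q}T^{1/p}.$$
Lemma 6 gives the same bound for the second terms. This proves (ii).

**Step 3: The asymptotic constant.** Fix $0<c<\mathcal K_k$, and take $\varepsilon$ and $s_0$ from Lemma 10.

By (4), the number of regular rounds with $\theta_t^*\le\mu_1-\varepsilon$ is at most $K\sum_sH_s1\{D_s\ge\varepsilon\}$. Lemmas 1 and 2 give
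$$E[H_s1\{D_s\ge\varepsilon\}]\le\|H_s\|_{L^2}P(D_s\ge\varepsilon)^{1/2}=O(s^{-2}).$$
So this number has finite expectation over the infinite horizon.

Every other regular pull of arm $k$, made at a count $s$, has $U_{k,s,t}>\mu_1-\varepsilon$. By (3) and Lemma 10, one of the following holds:

- $s<s_0$;
- the distribution functions of $\hat P_{k,s}$ and $P_k$ differ somewhere by more than $\varepsilon$;
- $cs\le f(T)+5\sqrt s\log(s+1)$.

The second event has probability at most $2e^{-2s\varepsilon^2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality, and this is summable. The third holds for at most $(1+o(1))\log T/c$ values of $s$. Each count is used for at most one pull. Letting $c\uparrow\mathcal K_k$ proves (iii).

**Step 4: The corollaries.** The class $\mathcal M_p$ is closed by Lemma 10. By (iii), the policy meets the hypothesis of (1). For Corollary 1 it remains to show that $\mathcal K_k^+=\mathcal K_k$.

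Take $Q\in\mathcal M_p$ with mean $\mu_1$, fix $\gamma\in(0,1)$, and put $Q'=(1-\gamma)Q+\gamma\delta_{\mu_1+x}$. Its central moment is continuous in $x$ and is at most $(1-\gamma)\sigma^p$ at $x=0$. For small $x>0$ we therefore have $Q'\in\mathcal M_p$ and $m(Q')>\mu_1$. Moreover,
$$\mathrm{KL}(P_k,Q')\le\mathrm{KL}(P_k,Q)-\log(1-\gamma).$$
Now let $\gamma\downarrow0$. For a convex class, replace the point mass by a member with mean above $\mu_1$.

The finite-time bounds of Corollary 2 follow from (i) and (ii), because $\log(2+T\ell_k)\le\log T+\ell_k$ and $1/\ell_k\le1+\sigma^2/\Delta_k^2$.

For the limit, repeat Step 3 with any $0<\varepsilon<\Delta_k/2$. Suppose the cap (2) exceeds $\mu_1-\varepsilon$. Then either $\bar Y_{k,s}>\mu_k+\varepsilon$, which has summable probability, or
$$s(\Delta_k-2\varepsilon)^2\le2\sigma^2[f(T)+2\log(s+1)].$$
Letting $\varepsilon\downarrow0$ gives the upper bound, and (1) gives the lower bound. ∎

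## B Technical Lemmas

We use the inequality of von Bahr and Esseen (1965): martingale differences $d_i$ satisfy $E|\sum_id_i|^p\le2\sum_iE|d_i|^p$ for $1\le p\le2$.

### B.1 Lemmas on bounding the shortfall

**Lemma 1.** *For all $s$, $\|D_s\|_{L^p}\le\sigma$. For $s\ge6^q$, $\|D_s\|_{L^{4q}}\le C\sigma s^{-1/q}$.*

*Proof.* Scale so that $\sigma=1$. Let $\zeta_i=\mu_1-Y_{1,i}$ for $i\le s$, with average $\bar\zeta$. The first claim follows from $D_s\le|\bar\zeta|$ and Minkowski's inequality.

For the second we use a Fuk–Nagaev truncation. Let $m=\lceil4q\rceil$, so that $m\le3^q$. For $y\ge1$, put $h=ys^{1/p}$ and define $\lambda\ge0$ by $e^{\lambda h}=y^p$. For every $x\le h$,
$$e^{\lambda x}\le1+\lambda x+(|x|/h)^pe^{\lambda h}.$$
For $x\ge0$ this follows from the power series. For $x<0$ it follows from $e^{\lambda x}-1-\lambda x\le|\lambda x|^p$ and $(\lambda h)^p\le e^{\lambda h}$.

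The variable $\tilde\zeta_i=\zeta_i1\{\zeta_i\le h\}$ has nonpositive mean, so $Ee^{\lambda\tilde\zeta_i}\le1+1/s$. Hence $P(\sum_i\tilde\zeta_i>mh)\le e\,y^{-pm}$. The probability that at least $m$ of the $\zeta_i$ exceed $h$ is at most $(s/h^p)^m=y^{-pm}$. Outside these two events, Hölder's inequality gives
$$s\bar\zeta\le mh+m^{1/q}\|\zeta\|_p\le mh+3sb_{1,s}+3s^{1/p}|\bar\zeta|.$$
If $s\ge6^q$, then $3s^{1/p}\le s/2$, and the display implies $D_s\le2mys^{-1/q}$. Thus
$$P(D_s>2mys^{-1/q})\le4y^{-pm}.$$
Since $pm>4q$, integration proves the claim. ∎

**Lemma 2.** *For all $s$, $\|H_s\|_{L^{4q}}\le C$.*

*Proof.* Put $u=(\mu_1-\bar Y_{1,s})_+/(s^{1/q}b_{1,s})$ and $W=2(1+u^q)^{2as}$. Condition on all reward sequences. This fixes $W$ and the set of regular rounds.

Call a round *open* if it is regular, $T_{1,t-1}=s$, and all arms other than arm 1 have index below $\mu_1$. An open round *succeeds* if $B_{1,t}=1$ and $X_{1,t}>us^{1/q}$. Given the past and the other arms' draws, success has probability at least $\rho_t=1/(G_{1,t}W)$, by Lemma 7.

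A success gives $\theta_{1,t}\ge\mu_1$. Arm 1 is then pulled, and no later round is open. Every round counted in $H_s$ is therefore an unsuccessful open round with no earlier success.

Since $(1-\rho)e^\rho\le1$, the running product of $e^{\rho_t}1\{t\text{ does not succeed}\}$ over open rounds is a nonnegative supermartingale. Ville's inequality gives
$$P(H_s>x\mid\text{rewards})\le e^{-x/W}.$$
Hence $E\,H_s^{4q}\le C\,E\,W^{4q}$.

Let $c_0=1/(q\,54^q)$ and $L=(1+u^q)^{c_0s}$. Lemma 8 gives $P(L>y)\le2/y$. Since $16q^254^q\le500^q$ for $q\ge2$, we have $8qa\le c_0/2$. Therefore $E\,W^{4q}\le2^{4q}E\sqrt L\le C$. ∎

**Lemma 3.** *For any $\eta_1,\dots,\eta_K>0$,*
$$E\sum_{t\le T,\ t\text{ short}}(\mu_1-\theta_t^*-\eta_1)_+\le4\sum_{j=2}^K\eta_jE\,T_{j,T}+C\sum_{j=1}^K(\sigma+\sigma^q\eta_j^{1-q}).$$

*Proof.* Put $S_s=D_sH_s$. By Lemmas 1 and 2 and Hölder's inequality, $E\,S_s\le C\sigma$ for all $s$, and $\|S_s\|_{L^{2q}}\le C\sigma s^{-1/q}$ for $s\ge6^q$. In the latter range,
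$$E(S_s-\eta)_+\le C\min\{\sigma s^{-1/q},\ \sigma^{2q}s^{-2}\eta^{1-2q}\}.$$
Use the first bound for $s\le(\sigma/\eta)^q$ and the second for larger $s$. This gives
$$\sum_{s\ge1}E(S_s-\eta)_+\le C(\sigma+\sigma^q\eta^{1-q}).\tag{6}$$

Consider first the short rounds with $T_{1,t-1}=s$ and $G_{1,t}=1$. Their number $n$ is an integer at most $H_s$. By (4), they contribute at most $n(D_s-\eta_1)_+\le(S_s-\eta_1)_+$.

In a round with $G_{1,t}\ge2$,
$$1\le\frac2{G_{1,t}}\sum_{j\ge2}1\{j\text{ is in the group of arm }1\}.$$
Membership in that group implies $T_{1,t-1}<2T_{j,T}$. By (4), these rounds together contribute at most
$$2\sum_{j\ge2}\ \sum_{s<2T_{j,T}}S_s\le\sum_{j\ge2}\Big[4\eta_jT_{j,T}+2\sum_{s\ge1}(S_s-\eta_j)_+\Big].$$
Both bounds hold on every sample path. Take expectations and apply (6). ∎

### B.2 Lemmas on bounding the excess

**Lemma 4.** *There is $C_1\ge1$, depending only on $p$, such that for every integer $n\ge1$ and $\tau=\min(T_{k,T},n)$,*
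$$E\max_{s\le\tau}(sz_{k,s})^p\le C_1\sigma^pE\tau .$$

*Proof.* Let $\xi_i=Y_{k,i}-\mu_k$. Subtracting the average at most doubles an $\ell_p$ norm, so
$$sz_{k,s}\le\Big|\sum_{i\le s}\xi_i\Big|+12\Big(\sum_{i\le s}|\xi_i|^p\Big)^{1/p}+6\sigma s^{1/p}.$$
Each pull is chosen before its reward is seen. Hence $E\sum_{i\le\tau}|\xi_i|^p\le\sigma^pE\tau$, and $\sum_{i\le\min(T_{k,t},n)}\xi_i$ is a martingale in $t$. The Doob and von Bahr–Esseen inequalities bound the $p$th moment of its maximal absolute value up to time $T$ by $2q^p\sigma^pE\tau$. The other two terms are nondecreasing in $s$, and the claim follows. ∎

**Lemma 5.** *If $\Delta_k>0$, then $E\,O_k\le\frac14E\,T_{k,T}+C\log(2+T\ell_k)/\ell_k$.*

*Proof.* Put $h=(4C_1)^{1/p}\sigma$. Call a count $s$ *wide* if $z_{k,s}>hs^{-1/q}$, that is, if $s<(sz_{k,s}/h)^p$. The number of wide counts up to $T_{k,T}$ is at most $\max_{s\le T_{k,T}}(sz_{k,s}/h)^p$. By Lemma 4, its expectation is at most $E\,T_{k,T}/4$.

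Let
$$\ell'=\log\big(1+(\Delta_k/(4h))^q\big),\qquad n=\frac{\log(2+T\ell_k)}{a\ell'}.$$
Concavity gives $\ell'\ge(\sigma/(4h))^q\ell_k$. Also $n\ge1/\ell'\ge(4h/\Delta_k)^q$.

At a count $s\ge n$ that is not wide, $z_{k,s}\le hs^{-1/q}\le\Delta_k/4$. By (5), a round counted in $O_k$ then requires $X_{k,t}^q/s>(\Delta_k/(4h))^q$. By Lemma 7, this has conditional probability at most $e^{-as\ell'}\le1/(2+T\ell_k)$. Summing over rounds gives
$$E\,O_k\le E\,T_{k,T}/4+n+1/\ell_k .\qquad∎$$

**Lemma 6.** *The expected sum of $(\theta_t^*-\mu_{I_t})_+$ over the rounds $t\le T$ with $T_{I_t,t-1}\ge3/a$ is at most $C\sigma K^{1/q}T^{1/p}$.*

*Proof.* For $n=1,2,4,\dots$, let $A_n$ be the set of these rounds with $T_{I_t,t-1}\in[n,2n)$. Then $|A_n|\le m_n:=\min(Kn,T)$. Write $z_t,B_t,X_t$ for the quantities of the pulled arm.

Each arm contributes at most $n$ rounds to $A_n$. By Lemma 4,
$$E\sum_{t\in A_n}z_t^p\le n^{1-p}\sum_kE\max_{s\le\min(T_{k,T},2n)}(sz_{k,s})^p\le C\sigma^pn^{1-p}m_n .$$
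In each round, the arms with counts in $[n,2n)$ form one group, so their thinning probabilities sum to at most one. Bound $(B_tX_t)^{2q}$ by the corresponding sum over all members of the group with count at least $3/a$. Lemma 7 then gives
$$E\sum_{t\in A_n}(1+B_tX_t)^{2q}\le CT .$$

Apply Hölder's inequality with exponents $p,2q,2q$, and put $x=nK/T$:
$$E\sum_{t\in A_n}z_t(1+B_tX_t)\le C\sigma n^{-1/q}m_n^{1-\frac1{2q}}T^{\frac1{2q}}=C\sigma K^{1/q}T^{1/p}\min\{x^{1-\frac3{2q}},x^{-\frac1q}\}.$$
Since $q\ge2$, the last factor has a bounded sum over dyadic $n$. Conclude by (5). ∎

## C Supporting Lemmas

**Lemma 7 (Tails of the multiplier).** *At count $s$, for $x\ge0$,*
$$\tfrac12(1+x^q/s)^{-2as}\le P(X>x)\le(1+x^q/s)^{-as}.$$
*If $s\ge3/a$, then $E\,X^{2q}\le C$.*

*Proof.* We have $P(X>x)=P(Z^2>2\Lambda x^q/s)$. For $y\ge0$,
$$2^{-1/2}e^{-y^2}\le P(|Z|>y)\le e^{-y^2/2}.$$
The lower bound follows by using $(y+v)^2/2\le y^2+v^2$ in $2\int_0^\infty\phi(y+v)\,dv$. Now apply $Ee^{-v\Lambda}=(1+v)^{-as}$ and $1+2v\le(1+v)^2$.

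The upper bound decreases in $s$. For $s\ge3/a$ it gives $P(X^q>y)\le(1+ay/3)^{-3}$, which proves the moment bound. ∎

**Lemma 8 (Self-normalized deviations).** *Let $u=(\mu_1-\bar Y_{1,s})_+/(s^{1/q}b_{1,s})$ and $c_0=1/(q\,54^q)$. For all $s\ge1$ and $v>0$,*
$$P(u>v)\le2(1+v^q)^{-c_0s}.$$

*Proof.* Take $\sigma=1$, and let $\zeta_i=\mu_1-Y_{1,i}$. Put $\hat\sigma=s^{1/q}b_{1,s}=s^{-1/p}\|e\|_p$, so that $\hat\sigma\ge1$. On $\{u>v\}$ we have $\bar\zeta=u\hat\sigma$.

*Case $v\le20$.* It suffices to show $P(u>v)\le2e^{-c_0sv^q}$. This is trivial if $s^{1/q}v<12$, so assume $s^{1/q}v\ge12$.

We symmetrize with an independent copy $\zeta'$ of $\zeta$. Since $E[|\sum_i\zeta_i'|^p+\|\zeta'\|_p^p]\le3s$, both $|\sum_i\zeta_i'|$ and $\|\zeta'\|_p$ are at most $6s^{1/p}$ with probability at least $1/2$. If also $u>v$, then $d=\zeta-\zeta'$ satisfies
$$\sum_id_i\ge su\hat\sigma/2,\qquad\|d\|_p\le s^{1/p}\hat\sigma(7+u).$$
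Thus $d\ne0$ and $\sum_id_i/\|d\|_p\ge y:=s^{1/q}v/54$.

Given their absolute values, the $d_i$ have independent fair signs. Integrating $\tanh x\le x^{p-1}$ gives $\log\cosh x\le|x|^p/p$. By Chernoff's bound, the last event has probability at most
$$\inf_{\lambda>0}e^{-\lambda y+\lambda^p/p}=e^{-y^q/q}=e^{-c_0sv^q}.$$
Its probability is at least $P(u>v)/2$, which proves this case.

*Case $v>20$.* At least half of the indices $1\le i\le s$ have $|e_i|\le2\hat\sigma$. On $\{u>v\}$, each of them has $\zeta_i=\bar\zeta-e_i>v-2$. Since $E|\zeta_i|\le1$, a union bound over subsets gives
$$P(u>v)\le2^s(v-2)^{-s/2}\le v^{-s/4}\le(1+v^q)^{-c_0s}.$$
We used $v-2\ge4\sqrt v$ and $1+v^q\le v^{2q}$. ∎

**Lemma 9 (Validity of the caps).** *The cap (2) is valid for $\sigma$-sub-Gaussian rewards, and the cap (3) is valid for $\mathcal D$.*

*Proof.* By Chernoff's bound, (2) fails at a given $s$ with probability at most $e^{-f(t)}(s+1)^{-2}$.

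The grid in (3) has $J\le3\sqrt s$ points. The method of types gives
$$P\big(s\,\mathrm{KL}(r_s\hat P_{k,s},r_sP_k)>x\big)\le(s+1)^Je^{-x}.$$
So $Q=P_k$ is excluded from (3) with probability at most $e^{-f(t)}(s+1)^{-2}$. In both cases, sum over $s$. ∎

**Lemma 10 (Compactness).** *The class $\mathcal M_p$ is weakly closed. Let $\mathcal D\subseteq\mathcal M_p$ be weakly closed and $\Delta_k>0$. Then $\mathcal K_k>0$, and for each $c<\mathcal K_k$ there are $\varepsilon>0$ and $s_0$ such that*
$$\mathrm{KL}(r_sP,r_sQ)>c$$
*whenever $s\ge s_0$, $Q\in\mathcal D$, $m(Q)\ge\mu_1-\varepsilon$, and the distribution function of $P$ is uniformly within $\varepsilon$ of that of $P_k$.*

*Proof.* Suppose laws $Q_j\in\mathcal M_p$ all give mass at least $\delta>0$ to one bounded interval. Markov's inequality shows that their means are bounded, so $\sup_j\int|y|^p\,dQ_j<\infty$. A subsequence then converges weakly, together with its means. The limit lies in $\mathcal M_p$ by Fatou's lemma.

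This observation shows that $\mathcal M_p$ is closed. It also gives $\mathcal K_k>0$. Otherwise, by Pinsker's inequality, laws in $\mathcal D$ with mean at least $\mu_1$ would converge to $P_k$, forcing $\mu_k\ge\mu_1$.

If the last claim fails, choose counterexamples $P^{(j)},Q_j$ with $\varepsilon=1/j$ and $s_j\ge j$. The maps $r_{s_j}$ converge to the identity uniformly on compact sets, so $r_{s_j}P^{(j)}\to P_k$ weakly.

Choose $M$ with $P_k((-M,M))>1/2$. For large $j$, the data processing inequality gives $r_{s_j}Q_j((-M,M))\ge e^{-2(c+\log2)}$. The same lower bound then holds for $Q_j([-M-1,M+1])$.

By the first paragraph, a subsequence of $Q_j$ converges to some $Q\in\mathcal D$ with $m(Q)\ge\mu_1$. Along it, $r_{s_j}Q_j\to Q$ as well. Relative entropy is jointly weakly lower semicontinuous, so $\mathrm{KL}(P_k,Q)\le c$. This contradicts $c<\mathcal K_k$. ∎

## D Proof of Proposition 1

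Write the `ReBoot` index as $\bar Y_{j,s}+\sqrt{v_{j,s}}\,Z_{j,t}$ with independent standard normal $Z_{j,t}$. Let $\pi_{j,s}(x)$ be its conditional probability of exceeding $x$.

**Step 1: Upper bound in (a).** Put $V=\sigma^2+2\sigma_a^2$. Fix a suboptimal arm $k$ and $0<\varepsilon<\min(\Delta_k/3,V,1)$. Call $s$ *typical* for arm $j$ if $|\bar Y_{j,s}-\mu_j|\le\varepsilon$ and $|sv_{j,s}-V|\le\varepsilon$. By normal and chi-square tail bounds, the number of atypical counts has finite expectation.

For typical $s$ and $x>\mu_j+\varepsilon$,
$$\pi_{j,s}(x)\le\exp\Big(-\frac{s(x-\mu_j-\varepsilon)^2}{2(V+\varepsilon)}\Big).$$
Splitting at the count where this bound equals $1/T$ gives
$$E\,\#\{t\le T:\text{arm $j$ is pulled with index}>x\}\le\frac{2(V+\varepsilon)\log T}{(x-\mu_j-\varepsilon)^2}+O(1).\tag{7}$$

Let $x_0=\mu_1-2\varepsilon$. When all other indices are at most $x_0$, arm 1 exceeds $x_0$ with probability $\pi_{1,s}(x_0)$, and is then pulled. The expected number of rounds with all indices at most $x_0$ is therefore at most $\sum_sE[1/\pi_{1,s}(x_0)-1]$. We show that this sum is finite.

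On $\{\bar Y_{1,s}\ge x_0\}$, the integrand is at most $1$. If $s$ is also typical, it is at most $2e^{-s\varepsilon^2/(2(V+\varepsilon))}$. This part is summable.

On $\{\bar Y_{1,s}<x_0\}$, use $v_{1,s}\ge2\sigma_a^2/(s+2)\ge\sigma^2/s$. With $\beta=2\varepsilon\sqrt s/\sigma$, this part is at most
$$\int_0^\infty\frac{\phi(y+\beta)}{\bar\Phi(y)}\,dy\le e^{-\beta^2/2}\int_0^\infty(1+y)e^{-\beta y}\,dy,$$
because $\phi(y)/\bar\Phi(y)\le1+y$. This is also summable in $s$.

Applying (7) at $x_0$ now gives $\limsup_TE\,T_{k,T}/\log T\le2(V+\varepsilon)/(\Delta_k-3\varepsilon)^2$.

**Step 2: Lower bound in (a).** Put $x_1=\mu_1+2\varepsilon$ and
$$n=\frac{2(1-\varepsilon)(V-\varepsilon)\log T}{(\Delta_k+3\varepsilon)^2}.$$
For large $T$, every typical $s\le n$ satisfies
$$\pi_{k,s}(x_1)\ge\bar\Phi\big(\sqrt{2(1-\varepsilon)\log T}\big)\ge T^{-1+\varepsilon/2}.$$
Almost surely there are finitely many atypical counts, and each has $\pi_{k,s}(x_1)>0$. So $\min_{s\le n}\pi_{k,s}(x_1)\ge T^{-1+\varepsilon/2}$ with probability tending to one.

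Also with probability tending to one, at least $T^{\varepsilon/2}/2$ rounds $K<t\le T$ have $\bar\Phi(Z_{k,t})<T^{-1+\varepsilon/2}$. If both events occur and $T_{k,T}\le n$, then the winning index exceeds $x_1$ in all these rounds.

By (7), summed over the arms, the winning index exceeds $x_1$ in only $O(\log T)$ rounds in expectation. Markov's inequality gives $P(T_{k,T}\le n)\to0$. Letting $\varepsilon\downarrow0$ in Steps 1 and 2 proves (a).

**Step 3: Parts (b) and (c).** Consider the indices that arm 2 would have if it were pulled in every round $t\ge3$. Since $v_{2,s}=O(1/s)$ almost surely, they converge to $\mu_2$ almost surely. For some constant $M$, they therefore all exceed $-M$ with probability at least $1/2$.

Independently, $\max_{t\le T}Z_{1,t}\le\sqrt{2\log T}$ with probability at least $1/2$. Note that $v_{1,1}=2\sigma_a^2/3$. On these two events, arm 1 is not pulled again by round $T$ if its first reward is below $-M-\sigma_a\sqrt{(4/3)\log T}$. Hence
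$$R(T)\ge\frac{\Delta_2(T-2)}4\,P\Big(Y_{1,1}<-M-\sigma_a\sqrt{\tfrac43\log T}\Big).$$
The probability is $T^{-2\sigma_a^2/(3\sigma^2)-o(1)}$ for Gaussian rewards. It is $e^{-O(\sqrt{\log T})}$ for logistic or Laplace rewards. ∎
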